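# Machine Unlearning of Features by Deleting Their Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cheapest way to remove a feature from a linear model is to delete its weight. This normally fails as unlearning, because the other weights were fitted in the presence of the feature and retain traces of it. In this paper, we ask how much accuracy must be given up during training so that deleting weights alone yields certified unlearning. We answer this question up to constant factors. Suppose that the revoked features carry at most a share $\mu$ of the data, measured in squared entries. For small $\mu$, $\varepsilon\le1$ and $0\le\delta\le\mu^2$, the optimal excess empirical risk of logistic regression is of order
$$\min\Big\{\big(\mu\sqrt{\log(1/\delta)}/\varepsilon\big)^{2/3},\ (\mu/\varepsilon)^{1/2},\ 1\Big\}.$$
For support vector machines, it is the square root of this expression. Neither rate depends on the dimension or on the number of affected data points. The upper bounds are attained by one efficient learner, and the lower bounds hold for all learners.

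## I. Introduction

Learning models often outlive the permission to use their inputs. A data provider may withdraw its attributes, or a token in a vocabulary may turn out to be a personal name. In these cases, columns of the training data have to be forgotten.

Warnecke et al. [1] introduce this task as the *revocation* of features. Their method has three steps: it sets the features to zero in all affected points, corrects the model with a first-order or second-order update, and deletes the weights of the features. The update is the expensive part. It needs every affected point, and the noise required for its certificate grows with their number. For a dense feature, these are all points of the training set.

In this paper, we investigate whether the last step can be enough. We seek a learner whose model, once some weights are deleted, is indistinguishable from a model trained without the corresponding features. Anyone holding a copy of such a model could revoke a feature, even after the training data has been destroyed.

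At first, this seems to conflict with learning. A single feature can account for the entire norm of a good model, and its correlations can shift all other weights. We show that the conflict is mild and determine its exact order.

**Contributions.** We make the following contributions:

1. *Revocation without updates.* We construct a learner for which deleting weights is certified unlearning, with $\delta>0$ as well as with $\delta=0$. It applies to every convex Lipschitz loss of a linear model.
2. *Optimal rates.* We prove matching lower bounds for the logistic loss and the hinge loss. No logarithmic gap remains.
3. *Exact revocation.* When occasional retraining is allowed, we determine the best trade-off between its probability and the excess risk.

**Roadmap.** Section II reviews related work and Section III describes the setting. We formalize the problem in Section IV and construct the learner in Section V. The guarantees follow in Section VI and a comparison in Section VII. Sections VIII and IX give limitations and conclusions. Longer proofs are in the appendix.

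## II. Related Work

**Machine unlearning.** Most theory concerns the removal of data points. It covers certified removal [2], sharding [3], excess risk [4], [5], and exact unlearning through stability in total variation [6]. Warnecke et al. [1] extend certified removal to features, and Wang and Wang [7] develop a certified method for vertical federated learning. Both update the remaining weights using training data. Recent architectures are designed to forget instances by deleting keys [8] or modalities by editing parameters [9]. We know of no earlier risk bound, upper or lower, for revocation by deleting weights.

**Differential privacy.** Our requirement is a form of *joint* differential privacy [10], with the features in the role of the users. Hsu et al. [11] solve separable convex programs under this notion by letting each user respond to private dual variables. We borrow this view. Their general error bound is linear in the number of coupling constraints, however, and our problem has one constraint per data point. Tran et al. [12] protect the columns of a party during federated training and bound the gradient norms of the iterates. For the privacy of *rows*, dimension-free rates are due to Jain and Thakurta [13] and Arora et al. [14].

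**Techniques.** We use the exponential mechanism [15] and the Gaussian mechanism [16]. Weights are recovered from dual variables as in Zhang et al. [17], and a gradient at a nearby point is treated as in Devolder et al. [18]. One component of our noise is multivariate Laplace, which by itself fails to give pure privacy in higher dimensions [19]. Our lower bound combines the fingerprinting identity of Dwork et al. [20] with the group-privacy argument of Steinke and Ullman [21]. The exact method applies Maurey's sampling argument [22] in the manner of Ullah et al. [6].

## III. Problem Setting and Threat Model

**Threat model.** A provider trains a linear model and keeps only its weights. Later, a set of features is revoked and their weights are erased. An adversary inspects the remaining weights and may know all remaining columns and labels. It should be unable to tell whether the revoked features took part in training. The request is unknown to the learner and does not depend on its random choices.

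**Deleting vs. retraining.** Ordinary training fails this test. If two features are identical, $L_2$ regularization splits the weight between them. After one is deleted, the other has a smaller weight than it would receive from retraining. The learner must hide such interactions for every possible request, while each weight remains free to depend on its own column.

## IV. Unlearning by Deleting Weights

A dataset $D=(X,y)$ consists of a matrix $X\in\mathbb R^{n\times d}$ with rows $\|x_i\|\le1$ and a vector of labels. Throughout, the loss $\ell(u,y)$ is convex and 1-Lipschitz in the margin $u$. It is *$\beta$-smooth* if its derivative in $u$ is $\beta$-Lipschitz. Our main examples are the logistic loss $\log(1+e^{-yu})$ and the hinge loss $(1-yu)_+$. For a radius $B$, we write
$$L(\theta;D)=\frac1n\sum_i\ell(x_i^\top\theta,y_i),\qquad \mathcal E(\theta;D)=L(\theta;D)-\min_{\|w\|\le B}L(w;D).$$
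The learned model need not lie in the ball. Vectors indexed by data points carry the normalized inner product $\langle u,v\rangle_n=u^\top v/n$ and its norm $\|\cdot\|_n$.

The *mass* of a feature $j$ and of a set $F$ of features is
$$\mu_j=\frac1n\sum_iX_{ij}^2,\qquad \mu(F)=\sum_{j\in F}\mu_j .$$
All features together have mass at most one. If all entries have magnitude $1/\sqrt d$, then $\mu(F)=|F|/d$. For normalized binary vectors with equally many nonzero entries, $\mu(F)$ is the fraction of nonzero entries that are revoked.

Let $D_{-F}$ and $\theta_{-F}$ denote a dataset and a model without the features $F$. Two distributions $P,Q$ are *$(\varepsilon,\delta)$-indistinguishable* if $P(\mathcal T)\le e^\varepsilon Q(\mathcal T)+\delta$ and $Q(\mathcal T)\le e^\varepsilon P(\mathcal T)+\delta$ for all events $\mathcal T$.

**Definition 1.** A learner $\mathcal A$ is *$(\varepsilon,\delta,\mu)$-revocable* if $\mathcal A(D)_{-F}$ and $\mathcal A(D_{-F})$ are $(\varepsilon,\delta)$-indistinguishable for all $D$ and all $F$ with $\mu(F)\le\mu$.

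This is certified unlearning in the sense of [1, Definitions 1 and 2], with the deletion of weights as the unlearning method. We require accuracy both before and after the deletion. The *risk* of a learner is therefore
$$\sup_{D}\ \sup_{F:\,\mu(F)\le\mu}\ \mathbb E\,\mathcal E\big(\mathcal A(D)_{-F};D_{-F}\big),$$
which includes $F=\emptyset$. We denote the infimum of the risk over all revocable learners by $\mathcal R_\ell(\mu,\varepsilon,\delta)$.

## V. Training Steps for Revocation

We describe the learner for $B=1$ and a $\beta$-smooth loss with $\beta\ge1$. Given an accuracy parameter $h\in(0,1]$, let
$$\lambda=\beta h,\qquad s=10/\sqrt h,\qquad \gamma=\frac{\varepsilon h}{220\mu}.$$
Let $\mathcal K=\{\lambda,2\lambda,4\lambda,\dots\}$, ending with the first value that is at least one. Thus $|\mathcal K|\le2+\log_2(1/h)$.

### A. Limiting the Influence of Features

For each $\kappa\in\mathcal K$, we first fit a model in which every weight is bounded in terms of the mass of its feature:
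$$\hat\theta_\kappa=\operatorname*{argmin}_{|\theta_j|\le s\sqrt{\mu_j}\ \forall j}\ L(\theta;D)+\frac\kappa2\|\theta\|^2. \tag{1}$$
A set $F$ now contributes at most $s\mu(F)$ to the margins in the norm $\|\cdot\|_n$. This is linear in the mass, whereas a bound on $\|\theta\|$ only gives $\sqrt{\mu(F)}$.

The constraint is too tight for strongly predictive features. We therefore keep only the residuals of (1) and let each feature respond to them without constraint:
$$r_\kappa=\big(\ell'(x_i^\top\hat\theta_\kappa,y_i)\big)_{i\le n},\qquad \bar\theta_\kappa=-\frac{X^\top r_\kappa}{n\kappa}. \tag{2}$$
The weight of a feature may now be large, but this excess never enters the residuals and so does not affect the other weights. The optimality condition of (1) says that $\hat\theta_\kappa$ is obtained by clipping coordinate $j$ of $\bar\theta_\kappa$ to $[-s\sqrt{\mu_j},s\sqrt{\mu_j}]$.

### B. Selecting the Regularization

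Step (2) can overshoot if the clipped features have too much mass. To prevent this, we choose $\kappa$ so that $\hat\theta_\kappa$ has moderate norm. Let $J_\lambda=[1,6]$ and $J_\kappa=[3,6]$ for $\kappa>\lambda$. We define the score
$$q_\kappa=\operatorname{dist}\big(\max\{\|\hat\theta_\kappa\|,1\},\,J_\kappa\big)$$
and draw $\kappa$ with probability proportional to $e^{-\gamma q_\kappa}$.

In the next two lemmas, $F$ has mass at most $\mu$, $S$ is its complement, and primes refer to training on $D_{-F}$.

**Lemma 1 (Stability).** *For every $\kappa\in\mathcal K$, the following holds.*

1. *We have $(\bar\theta_\kappa)_S-\bar\theta'_\kappa=X_S^\top v/n$ for some $v$ with $\|v\|_n\le10\mu/h^{3/2}$.*
2. *We have $|q_\kappa-q'_\kappa|\le55\mu/h$.*
3. *If $\|\hat\theta_\kappa\|\le7$ and $\|\hat\theta'_\kappa\|\le7$, then $\|(\bar\theta_\kappa)_S-\bar\theta'_\kappa\|\le15\mu/h$.*

**Lemma 2 (Fidelity).** *Some $\kappa\in\mathcal K$ has $q_\kappa=0$. If $\mu\le h/110$, then every $\kappa$ with $q_\kappa\le1/2$ satisfies $\mathcal E((\bar\theta_\kappa)_S;D_{-F})\le\lambda$.*

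### C. Adding Noise

Finally, we draw independent $\zeta_0\sim\mathcal N(0,I_d)$, $\zeta_1\sim\mathcal N(0,I_n)$ and $W\sim\mathrm{Exp}(1)$. The learner outputs
$$\mathcal A(D)=\bar\theta_\kappa+\sqrt h\,\xi,\qquad \xi=\zeta_0+\sqrt{W/n}\;X^\top\zeta_1, \tag{3}$$
and discards all intermediate values.

Coordinate $j$ of $\xi$ involves only column $j$. Consequently, $\xi_S$ has exactly the distribution of the noise used on $D_{-F}$. Moreover, this noise hides the shift in Lemma 1(1) at a cost that is independent of the dimension.

**Lemma 3 (Noise).** *The vector $\xi$ is centered and satisfies $\mathbb E\|X\xi\|_n^2\le2$. For all $z\in\mathbb R^d$ and $v\in\mathbb R^n$, its density $\pi$ satisfies*
$$\big|\log\pi(z+X^\top v/n)-\log\pi(z)\big|\le\sqrt3\,\|v\|_n .$$

*Proof.* Let $\Sigma=X^\top X/n$, so that $\operatorname{tr}\Sigma\le1$. Given $W=w$, the vector $\xi$ has the density $\pi_w$ of $\mathcal N(0,I+w\Sigma)$. Hence it is centered and $\mathbb E\|X\xi\|_n^2=\operatorname{tr}\Sigma+\operatorname{tr}\Sigma^2\le2$.

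We have $\pi=\int_0^\infty e^{-w}\pi_w\,dw$. With $A_w=(I+w\Sigma)^{-1}$, differentiation gives
$$\nabla\pi_w(z)=-A_wz\,\pi_w(z),\qquad 2\,\partial_w\pi_w(z)=\big(\|XA_wz\|_n^2-\operatorname{tr}(A_w\Sigma)\big)\pi_w(z).$$
Since $\pi_w$ is bounded and $\|A_w\|\le1$, we may differentiate under the integral and integrate by parts. The latter yields $\int_0^\infty e^{-w}\partial_w\pi_w\,dw=\pi-\pi_0\le\pi$. As $\operatorname{tr}(A_w\Sigma)\le1$, it follows that
$$\int_0^\infty e^{-w}\,\|XA_wz\|_n^2\,\pi_w(z)\,dw\le3\pi(z).$$
The Cauchy–Schwarz inequality now gives $|\nabla\pi(z)^\top X^\top v/n|\le\sqrt3\,\|v\|_n\,\pi(z)$. We divide by $\pi(z)$ and integrate along the segment. ∎

Overall, training solves $O(1+\log(1/h))$ strongly convex problems with box constraints.

## VI. Certified Revocation

All rates are expressed through
$$\rho=\min\Big\{\Big(\frac{\mu\sqrt{\log(1/\delta)}}{\varepsilon}\Big)^{2/3},\ \Big(\frac\mu\varepsilon\Big)^{1/2}\Big\}.$$
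Terms with a zero denominator are read as $\infty$.

### A. Upper and Lower Bounds

**Theorem 1.** *There is an absolute constant $K$ with the following property. Let $B=1$, $\varepsilon\in(0,1]$, $\delta\in[0,1/e]$ and $h=K\rho\le1$.*

1. *For a $\beta$-smooth loss with $\beta\ge1$, the learner (3) is $(\varepsilon,\delta,\mu)$-revocable and has risk at most $4\beta h$.*
2. *For any loss, the same learner applied to a smoothed loss is $(\varepsilon,\delta,\mu)$-revocable and has risk at most $5\sqrt h$.*

For a general radius, we train with the loss $\ell(Bu,y)/B$ and multiply the model by $B$. The bounds become $4B\max\{1,\beta B\}h$ and $5B\sqrt h$.

The next theorem shows that no learner does better. Its proof constructs data on which some weights must cancel the combined contribution of many other features. These weights then estimate the mean of the other columns, which they cannot do while hiding each column.

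**Theorem 2.** *There are absolute constants $c,c_0>0$ with the following property. Let $B\ge3$, $\varepsilon\in[0,1]$, $a\ge2$ and $\delta e^a\le c_0$, and put*
$$\alpha=\min\Big\{\Big(\frac{\mu\sqrt a}{\varepsilon}\Big)^{2/3},\ \frac{\mu}{\delta e^a},\ \frac1a\Big\}.$$
*For every $(\varepsilon,\delta,\mu)$-revocable learner, there is a dataset on which $\mathbb E\,\mathcal E(\mathcal A(D);D)$ is at least $c\alpha$ for the logistic loss. For the hinge loss, the same holds with $c\sqrt\alpha$.*

Together, the two theorems determine the price of revocability.

**Theorem 3.** *Fix $B\ge3$. For all sufficiently small $\mu$, all $\varepsilon\in(0,1]$ and all $\delta\in[0,\mu^2]$,*
$$\mathcal R_{\mathrm{logistic}}(\mu,\varepsilon,\delta)=\Theta\big(\min\{1,\rho\}\big),\qquad \mathcal R_{\mathrm{hinge}}(\mu,\varepsilon,\delta)=\Theta\big(\min\{1,\sqrt\rho\}\big).$$
*The constants depend only on $B$.*

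### B. Exact Revocation

An unlearning method is *exact* if its output has the distribution of $\mathcal A(D_{-F})$. Here we allow the method to keep the data and retrain, and we ask how rarely it can do so.

**Theorem 4.** *For every $M>0$, there are a learner and an exact unlearning method with the following properties.*

1. *The expected excess risk is at most $B/\sqrt M$, and at most $\beta B^2/(2M)$ for a $\beta$-smooth loss.*
2. *With probability at least $1-M\mu(F)$, a request $F$ is served by deleting weights only.*
3. *Any sequence of requests causes at most $M$ retrainings in expectation.*

*Conversely, let $B\ge3$ and $M\ge1$, and let $M\mu$ be sufficiently small. Every exact method that only deletes weights with probability at least $1-M\mu$, on each request of mass at most $\mu$, has worst-case expected excess risk $\Omega(1/M)$ for the logistic loss and $\Omega(1/\sqrt M)$ for the hinge loss.*

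**Further details.** Appendix A proves Lemmas 1 and 2, Appendix B proves Theorem 1, and Appendix C proves Theorem 2. Theorems 3 and 4 are derived in Appendix D.

## VII. Comparative Analysis

**Closed-form updates.** Consider $k$ dense features in a dataset with entries of magnitude $1/\sqrt d$. The bounds in [1, Theorem 1] grow with the number of affected points, here $n$, and with the summed magnitude of the changes, here $k/\sqrt d$. Even per data point, they stop being small at $k\approx\sqrt d$.

Theorem 1 depends only on $\mu=k/d$. For a fixed budget $(\varepsilon,\delta)$ and a fixed accuracy, a constant fraction of the features can be revoked without access to any data. Since successive deletions amount to deleting their union, splitting a request consumes no additional budget.

**Data points vs. features.** Hiding a single data point without an update is ordinary differential privacy. In high dimensions and up to logarithmic factors, the privacy term in the excess risk is $(n\varepsilon)^{-2/3}$ for smooth nonnegative losses and $(n\varepsilon)^{-1/2}$ for Lipschitz losses [14]. As one point is a share $1/n$ of the data, we can compare the exponents of share$/\varepsilon$:

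| | Data points, $\delta>0$ [14] | Features, $\delta>0$ | Features, $\delta=0$ |
|---|---|---|---|
| Smooth loss | $2/3$ | $\mathbf{2/3}$ | $\mathbf{1/2}$ |
| Lipschitz loss | $1/2$ | $\mathbf{1/3}$ | $\mathbf{1/4}$ |

> *Takeaway message.* The cost of revoking features is governed by the share of affected data, regardless of the number of affected points. For smooth losses, features and data points have the same exponent. For support vector machines, features are strictly more expensive.

## VIII. Limitations

**Scope of the guarantees.** Our results concern the empirical risk of linear models. They do not cover changed labels, requests chosen after inspecting the model, or an adversary who has seen the deleted weights. We assume that (1) is solved exactly.

**Scope of the lower bounds.** Theorem 2 is a worst-case statement and uses datasets with many points. It does not restrict methods that update the remaining weights. For $\delta>\mu^2$, we do not claim that Theorem 1 is tight.

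**Constants.** We have not optimized the constants and report no experiments. Our results identify the optimal rates, but leave the practical calibration open.

## IX. Conclusion

Deleting a weight looks too simple to count as unlearning. We have shown that it can be certified if the learner limits how far each feature influences the others, and we have determined the resulting loss of accuracy for logistic regression and support vector machines. This loss vanishes with the share of revoked data, even when every data point is affected.

## References

[1] A. Warnecke, L. Pirch, C. Wressnegger, K. Rieck. Machine unlearning of features and labels. NDSS 2023. arXiv:2108.11577.

[2] C. Guo, T. Goldstein, A. Hannun, L. van der Maaten. Certified data removal from machine learning models. ICML 2020.

[3] L. Bourtoule et al. Machine unlearning. IEEE S&P 2021.

[4] A. Sekhari, J. Acharya, G. Kamath, A. T. Suresh. Remember what you want to forget: Algorithms for machine unlearning. NeurIPS 2021.

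[5] M. Regehr, G. Kamath, A. Lowy. Near-optimal machine unlearning utility for smooth strongly convex losses. arXiv:2606.01527.

[6] E. Ullah, T. Mai, A. Rao, R. Rossi, R. Arora. Machine unlearning via algorithmic stability. COLT 2021.

[7] L. Wang, L. Wang. Forgetting any data at any time: A theoretically certified unlearning framework for vertical federated learning. arXiv:2502.17081.

[8] S. Laguna et al. Models designed to forget: Machine unlearning via key deletion. arXiv:2603.15033.

[9] R. Fu et al. Missing-by-design: Certifiable modality deletion for revocable multimodal sentiment analysis. arXiv:2602.16144.

[10] M. Kearns, M. Pai, A. Roth, J. Ullman. Mechanism design in large games: Incentives and privacy. ITCS 2014.

[11] J. Hsu, Z. Huang, A. Roth, Z. S. Wu. Jointly private convex programming. SODA 2016.

[12] L. Tran, T. Castiglia, S. Patterson, A. Milanova. PBM-VFL: Vertical federated learning with feature and sample privacy. arXiv:2501.13916.

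[13] P. Jain, A. Thakurta. (Near) dimension independent risk bounds for differentially private learning. ICML 2014.

[14] R. Arora, R. Bassily, C. Guzmán, M. Menart, E. Ullah. Differentially private generalized linear models revisited. NeurIPS 2022.

[15] F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS 2007.

[16] C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy.* 2014.

[17] L. Zhang, M. Mahdavi, R. Jin, T. Yang, S. Zhu. Recovering the optimal solution by dual random projection. COLT 2013.

[18] O. Devolder, F. Glineur, Y. Nesterov. First-order methods of smooth convex optimization with inexact oracle. Math. Programming, 2014.

[19] M. Reimherr, J. Awan. Elliptical perturbations for differential privacy. NeurIPS 2019.

[20] C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. FOCS 2015.

[21] T. Steinke, J. Ullman. Between pure and approximate differential privacy. J. Privacy and Confidentiality 7(2).

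[22] G. Pisier. Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle, 1980–1981.

## Appendix

### A. Stability and Fidelity

We omit the index $\kappa$ where it is fixed. Call a feature *clipped* if $\bar\theta_j\ne\hat\theta_j$. Such a feature has $\hat\theta_j^2=s^2\mu_j$, so the clipped features have total mass at most $\|\hat\theta\|^2/s^2$. The box constraint also gives
$$\|X_F\hat\theta_F\|_n\le\sum_{j\in F}|\hat\theta_j|\sqrt{\mu_j}\le s\mu,\qquad \|\hat\theta_F\|^2\le s^2\mu=100\mu/h. \tag{4}$$
Finally, $\|\hat\theta\|\le\|\bar\theta\|\le1/\kappa$, because $\|x_i\|\le1$ and $|\ell'|\le1$.

**Proof of Lemma 1.** Let $\Delta=\hat\theta_S-\hat\theta'$ and $e=r-r'$. By (2),
$$\bar\theta_S-\bar\theta'=X_S^\top v/n\qquad\text{with } v=-e/\kappa .$$
The clipping intervals of the features in $S$ are the same in both runs. Clipping is nondecreasing and 1-Lipschitz, and hence
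$$\kappa\|\Delta\|^2\le\kappa\,(\bar\theta_S-\bar\theta')^\top\Delta=-\langle e,X_S\Delta\rangle_n .$$
Likewise, $\ell'$ is nondecreasing and $\beta$-Lipschitz, and hence
$$\|e\|_n^2/\beta\le\langle e,\ X_S\Delta+X_F\hat\theta_F\rangle_n .$$
Adding the two inequalities and using (4), we obtain
$$\kappa\|\Delta\|^2+\|e\|_n^2/\beta\le s\mu\,\|e\|_n .$$
It follows that $\|e\|_n\le\beta s\mu$ and $\kappa\|\Delta\|^2\le\beta s^2\mu^2/4$. Since $\kappa\ge\beta h$, we get
$$\|v\|_n\le10\mu/h^{3/2},\qquad \|\Delta\|\le5\mu/h .$$
This proves the first claim.

For the second claim, note that $\max\{\|\hat\theta\|,1\}$ and $\max\{\|\hat\theta_S\|,1\}$ differ by at most $\|\hat\theta_F\|^2/2\le50\mu/h$. Furthermore, $\|\hat\theta_S\|$ and $\|\hat\theta'\|$ differ by at most $5\mu/h$. The distance to $J_\kappa$ is 1-Lipschitz, so the claim follows.

For the third claim, let $U\subseteq S$ contain the features clipped in at least one run. Then $\mu(U)\le98/s^2\le h$. Outside $U$, the vector $\bar\theta_S-\bar\theta'$ agrees with $\Delta$. For $j\in U$, its coordinate has magnitude at most $\sqrt{\mu_j}\,\|v\|_n$. Its norm is therefore at most $5\mu/h+\sqrt h\,\|v\|_n\le15\mu/h$. ∎

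**Proof of Lemma 2.** The vector $-\kappa\hat\theta_\kappa$ is a subgradient at $\hat\theta_\kappa$ of $L$ restricted to the box. By monotonicity of subgradients,
$$\|\hat\theta_\kappa\|^2+2\|\hat\theta_{2\kappa}\|^2\le3\,\hat\theta_\kappa^\top\hat\theta_{2\kappa}\le3\,\|\hat\theta_\kappa\|\,\|\hat\theta_{2\kappa}\|,$$
which implies $\|\hat\theta_\kappa\|\le2\|\hat\theta_{2\kappa}\|$. The largest $\kappa\in\mathcal K$ has $\|\hat\theta_\kappa\|\le1$. Take the smallest $\kappa$ with $\|\hat\theta_\kappa\|\le6$. Either $\kappa=\lambda$ or $\|\hat\theta_\kappa\|>3$, and in both cases $q_\kappa=0$.

Now suppose that $q_\kappa\le1/2$, and put $R=\|\bar\theta_S\|$. Then $\|\hat\theta\|\le7$, so the clipped features have mass at most $h/2$. The vector $\bar\theta_S-\hat\theta_S$ is supported on these features and has norm at most $R$. With (4), this gives
$$\|X_S\bar\theta_S-X\hat\theta\|_n\le\sqrt{h/2}\,R+s\mu . \tag{5}$$

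Let $\|w\|\le1$. We expand the loss around the margins $X\hat\theta$, using smoothness for $\bar\theta_S$ and convexity for $w$:
$$L(\bar\theta_S;D_{-F})-L(w;D_{-F})\le\langle r,X_S(\bar\theta_S-w)\rangle_n+\frac\beta2\|X_S\bar\theta_S-X\hat\theta\|_n^2 .$$
By (2), the first term equals $-\kappa\,\bar\theta_S^\top(\bar\theta_S-w)\le\kappa(R-R^2)$. By (5) and $\mu\le h/110$, the second term is at most
$$\beta hR^2/2+\beta s^2\mu^2\le\kappa R^2/2+\lambda/2 .$$
The excess risk is thus at most $\kappa(R-R^2/2)+\lambda/2$.

If $\kappa=\lambda$, this is at most $\lambda$. Otherwise $\|\hat\theta\|\ge5/2$, and (4) gives
$$R^2\ge\|\hat\theta_S\|^2\ge25/4-100\mu/h\ge4 .$$
In this case $R-R^2/2\le0$, and the claim follows as well. ∎

### B. Proof of the Upper Bound

We use the Gaussian mechanism in the following form [16, Theorem 3.22]. Let $\varepsilon'\in(0,1)$ and $b^2>2\log(1.25/\delta')$. If $\sigma\ge b\|z-z'\|/\varepsilon'$, then $\mathcal N(z,\sigma^2I)$ and $\mathcal N(z',\sigma^2I)$ are $(\varepsilon',\delta')$-indistinguishable.

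**Proof of Theorem 1 (Case 1).** Write $\Lambda=\log(1/\delta)\ge1$. Since $\rho\le1$, we have $\mu\le\varepsilon$ and $\mu/\varepsilon\le\rho^{3/2}=(h/K)^{3/2}$. For large $K$, this yields
$$\mu\le h/110,\qquad \gamma\ge K^{3/2}/(220\sqrt h).$$
By Lemma 2, some $\kappa$ has score zero. On every dataset, the selected $\kappa$ therefore satisfies
$$P(q_\kappa>1/2)\le\big(2+\log_2(1/h)\big)e^{-\gamma/2}\le h^2e^{-\gamma/4}, \tag{6}$$
where the last step holds for all $h\le1$ if $K$ is large.

*Risk.* If $q_\kappa\le1/2$, the model $(\bar\theta_\kappa)_S$ has excess risk at most $\lambda$ by Lemma 2. Otherwise, its excess risk is at most $\|\bar\theta_\kappa\|+1\le2/h$. By (6), this case contributes at most $2h\le2\lambda$ to the expectation. The noise is centered and independent of $\kappa$. By smoothness and Lemma 3 for $X_S$, it adds at most $\frac{\beta h}2\mathbb E\|X_S\xi_S\|_n^2\le\lambda$. The total is $4\lambda=4\beta h$.

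*Selection.* By Lemma 1(2), each term $e^{-\gamma q_\kappa}$ changes by a factor of at most $e^{\varepsilon/4}$ between $D$ and $D_{-F}$, and so does the sum of these terms. The probability of each $\kappa$ thus changes by a factor of at most $e^{\varepsilon/2}$.

Given $\kappa$, it remains to compare
$$(\bar\theta_\kappa)_S+\sqrt h\,\xi_S\qquad\text{and}\qquad\bar\theta'_\kappa+\sqrt h\,\xi_S .$$
We distinguish which term attains the minimum in $\rho$.

*Certificate for $\rho=(\mu/\varepsilon)^{1/2}$.* We apply Lemma 3 to $X_S$ and the vector $v/\sqrt h$ from Lemma 1(1). The two log-densities differ everywhere by at most
$$10\sqrt3\,\mu/h^2=10\sqrt3\,\varepsilon/K^2\le\varepsilon/2 .$$
Together with the selection, the learner is $(\varepsilon,0,\mu)$-revocable.

*Certificate for $\rho=(\mu\sqrt\Lambda/\varepsilon)^{2/3}$.* Here $\Lambda\le\sqrt{\varepsilon/\mu}$, so
$$\gamma=K\Lambda^{1/3}(\varepsilon/\mu)^{1/3}/220\ge K\Lambda/220 .$$
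For large $K$, the probability in (6) is at most $\delta/2$.

Suppose that $\kappa$ has score at most $1/2$ on one of the two datasets. By Lemma 1(2), it has score at most one on both, so Lemma 1(3) applies and the two means are within distance $15\mu/h$. We use the Gaussian mechanism with $\sigma=\sqrt h$, $\varepsilon'=\varepsilon/2$, $\delta'=\delta/2$ and $b=2\sqrt\Lambda$. Its condition reads $h^{3/2}\ge60\mu\sqrt\Lambda/\varepsilon$ and holds for $K^{3/2}\ge60$.

Hence the term $\sqrt h\,\zeta_0$ makes the two models $(\varepsilon/2,\delta/2)$-indistinguishable. The other noise term is independent of it and has the same distribution in both runs, so adding it preserves this property. Summing over $\kappa$, we obtain for every event $\mathcal T$
$$P\big(\mathcal A(D)_{-F}\in\mathcal T\big)\le\frac\delta2+e^{\varepsilon}P\big(\mathcal A(D_{-F})\in\mathcal T\big)+\frac\delta2 .$$
The reverse inequality follows in the same way. ∎

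**Proof of Theorem 1 (Case 2).** The Moreau envelope $\ell_\beta(u,y)=\min_{u'}\{\ell(u',y)+\beta(u-u')^2/2\}$ is convex, 1-Lipschitz and $\beta$-smooth. It satisfies $\ell-1/(2\beta)\le\ell_\beta\le\ell$. Case 1 with $\beta=h^{-1/2}$ gives a revocable learner of risk at most $4\sqrt h+\sqrt h/2$. ∎

### C. Proof of the Lower Bound

Let $\omega=1/180$ and $m_0=2/\omega^2$. Theorem 2 follows from the next lemma by a choice of parameters.

**Lemma 4.** *Let $B\ge3$ and $a\ge1$, and let $k,m,g$ be positive integers with*
$$m_0\le m\le\tfrac1{13}\sqrt{k/a},\qquad 2g\varepsilon\le a,\qquad 16\,mg\,e^a\delta\le1,\qquad kmg\mu\ge1 .$$
*Then every $(\varepsilon,\delta,\mu)$-revocable learner has, on some dataset, expected excess risk $\Omega(1/k)$ for the logistic loss and $\Omega(1/\sqrt k)$ for the hinge loss.*

*Proof.* Draw $p$ uniformly from $[-1,1]^k$. Given $p$, draw $v_1,\dots,v_m\in\{\pm1\}^k$ with independent coordinates and mean $p$. Let $V$ be the matrix with columns $v_j$. On $\mathbb R^k$, we use the normalized inner product $\langle\cdot,\cdot\rangle_k$ and the normalized norm $|z|_1=\frac1k\sum_i|z_i|$.

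**Step 1: Features and errors.** There are $mg$ *hidden* features $(j,l)$, arranged in $m$ groups of size $g$, and $k$ *anchor* features. For a model $\theta$, define
$$b_j=\frac1{\sqrt{mg}}\sum_{l=1}^g\theta_{(j,l)},\qquad z_i=\sqrt k\,\theta_i\quad\text{for anchor } i .$$
We consider three types of *errors* $\varphi(\theta)$:
$$(Vb)_i-z_i\ \ (i\le k),\qquad \sigma^\top b\ \ (\sigma\in\{\pm1\}^m),\qquad \mathbf 1^\top b-1 .$$
The linear part of each error has the form $x_\varphi^\top\theta$. The vector $x_\varphi$ has entries $\pm1/\sqrt{mg}$ on the hidden features and satisfies $\|x_\varphi\|^2\le1+k$.

We average over errors by choosing a type uniformly and then an error of this type uniformly. Let $\Phi(\theta)$ be the average of $|\varphi(\theta)|$.

As a reference, let $\theta^\circ$ have all hidden weights equal to $1/\sqrt{mg}$, and choose its anchor weights so that $z=Vb$. Then $b_j=1/m$ and $\|\theta^\circ\|^2\le2$. Only errors of the second type are nonzero. The average of $\varphi(\theta^\circ)^2$ is $1/(3m)$, and $\Phi(\theta^\circ)\le1/(3\sqrt m)$.

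**Step 2: Datasets.** Each error receives a block of data points, with total weight equal to its probability in the average. All weights are rational and are realized by repeating points.

*Logistic loss.* Let $Q=\lceil2\sqrt k\rceil$ and $t=\log(1+1/Q)$, so that $1/(4\sqrt k)\le t\le1/(2\sqrt k)$. The block of $\varphi$ consists of copies of $tx_\varphi$. Its labels $+1$ and $-1$ occur in the ratio $1:1$ for the first two types and $(Q+1):Q$ for the third type.

The loss of the block is minimal at margin $0$ or $t$, respectively, and the margin of $\theta$ differs from this value by $u=t\varphi(\theta)$. The second derivative of the loss is at most $1/4$, and at least $1/10$ on $[-2,2]$. By convexity, the loss of the block exceeds its minimum by an amount between $\min\{u^2,|u|\}/20$ and $u^2/8$.

Since $t\omega\le1/2$, we have $\min\{u^2,|u|\}\ge2t\omega|u|-t^2\omega^2$. Comparing with $\theta^\circ$, we obtain
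$$\mathcal E(\theta;D)\ge\frac{t^2}{20}\Big(2\omega\,\Phi(\theta)-\omega^2-\frac1m\Big). \tag{7}$$

*Hinge loss.* Let $t=1/(2\sqrt k)$. We add a bias feature and let $x_0$ be half of its unit vector. Put $x=tx_\varphi$ for the first two types and $x=t(x_\varphi-x_0)$ for the third type. The block of $\varphi$ consists of the three points
$$(x_0+x,\,+1),\qquad(x_0-x,\,+1),\qquad(x_0,\,-1).$$
With $\tau=1-x_0^\top\theta$ and $u=x^\top\theta$, their losses sum to
$$(\tau-u)_++(\tau+u)_++(2-\tau)_+\ \ge\ 2+\max\{|\tau|,|u|\}\ \ge\ 2+t|\varphi(\theta)|/2 .$$
The last step uses that $u$ equals $t\varphi(\theta)$ or $t\varphi(\theta)+t\tau$.

We give $\theta^\circ$ the bias weight $2$. Then $\|\theta^\circ\|^2\le6\le B^2$, we have $\tau=0$, and the sum equals $2+t|\varphi(\theta^\circ)|$. Consequently,
$$\mathcal E(\theta;D)\ge\frac t6\Big(\Phi(\theta)-\frac1{\sqrt m}\Big). \tag{8}$$

In both datasets, all rows have norm at most one, and each hidden feature has mass at most $t^2/(mg)\le\mu$. Changing $v_j$ changes only signs in the $g$ columns of group $j$.

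Let $\theta=\mathcal A(D)$. By (7), (8) and $m\ge2/\omega^2$, it suffices to prove $\mathbb E\,\Phi(\theta)>\omega$, where the expectation includes $p$ and $V$. Assume the contrary.

**Step 3: The anchors estimate $p$.** Let $Y$ be the matrix with columns $v_j-p$. The diagonal entries of $Y^\top Y/k$ are at most $4$. Its other entries are centered and have variance at most $1/k$. By Markov's inequality, the off-diagonal part has Frobenius norm at most one, except with probability $m^2/k\le1/169$.

Outside this exceptional event, Khintchine's inequality $\|b\|\le\sqrt3\,\mathbb E_\sigma|\sigma^\top b|$ gives
$$|Yb|_1\le\sqrt5\,\|b\|\le4\,\mathbb E_\sigma|\sigma^\top b| .$$
Since $z-p=(z-Vb)+Yb+(\mathbf 1^\top b-1)p$, it follows that $|z-p|_1\le12\,\Phi(\theta)$.

Let $\hat z$ be $z$ clipped to $[-1,1]^k$. Then $|\hat z-p|_1\le\min\{2,|z-p|_1\}$, and so
$$\mathbb E|\hat z-p|_1\le12\omega+2/169\le1/12 . \tag{9}$$

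**Step 4: An accurate estimate is correlated with the data.** Let $T_j=\langle\hat z,v_j-p\rangle_k$. Fix a coordinate $i$ and let $\psi(p_i)=\mathbb E[\hat z_i\mid p_i]$, which is a polynomial in $p_i$. Differentiating the likelihood $\prod_j(1+v_{ji}p_i)/2$ gives
$$\mathbb E\Big[\hat z_i\sum_j(v_{ji}-p_i)\ \Big|\ p_i\Big]=(1-p_i^2)\,\psi'(p_i).$$
Integration by parts shows that the mean of the right side is $2\,\mathbb E[p_i\hat z_i]$. We average over $i$ and use (9):
$$\sum_j\mathbb E\,T_j=2\,\mathbb E\langle\hat z,p\rangle_k\ge2\Big(\frac13-\frac1{12}\Big)=\frac12 . \tag{10}$$

**Step 5: Revocability limits the correlation.** Let $\hat z'$ be computed from the dataset in which $v_j$ is replaced by an independent copy, given $p$. The two datasets are connected by $2g$ steps, each of which removes or inserts one column of group $j$. Every intermediate dataset is admissible, and each such column has mass at most $\mu$.

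By Definition 1, the anchor weights are $(\varepsilon,\delta)$-indistinguishable across each step. For any fixed pair of such datasets, $\hat z$ and $\hat z'$ are therefore $(a,\delta')$-indistinguishable with $\delta'=2ge^a\delta$.

Given $p$, the vectors $\hat z'$ and $v_j$ are independent. Hoeffding's inequality yields, for $u>0$,
$$P(T_j>u)\le e^aP\big(\langle\hat z',v_j-p\rangle_k>u\big)+\delta'\le e^{a-ku^2/2}+\delta' .$$
Since $T_j\le2$, we obtain
$$\mathbb E\,T_j\le\int_0^\infty\min\{1,e^{a-ku^2/2}\}\,du+2\delta'\le\sqrt{\frac{2a}k}+\sqrt{\frac{\pi}{2k}}+2\delta'\le3\sqrt{\frac ak}+2\delta' .$$
The assumptions on $m$ and $g$ now give $\sum_j\mathbb E\,T_j\le3/13+1/4<1/2$. This contradicts (10). ∎

**Proof of Theorem 2.** Let $K_1=(13m_0)^2$ and $c_0=1/(32m_0)$, and put
$$k=\lceil K_1/\alpha\rceil,\qquad G=\frac1{k\mu},\qquad m_1=\Big\lfloor\tfrac1{13}\sqrt{k/a}\Big\rfloor .$$
Since $\alpha\le1/a$, we have $m_1\ge m_0$ and $m_1\ge\sqrt{k/a}/26$.

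If $G\le m_1$, we choose $g=1$ and $m=\max\{m_0,\lceil G\rceil\}$. Then $2g\varepsilon\le2\le a$.

Otherwise, we choose $m=m_1$ and $g=\lceil G/m_1\rceil\le2G/m_1$. The first term in $\alpha$ then gives
$$2g\varepsilon\le\frac{104\,\varepsilon\sqrt a}{\mu k^{3/2}}\le\frac{104\,a}{K_1^{3/2}}\le a .$$

In both cases, $m_0\le m\le m_1$ and $G\le mg\le m_0+2G$. Hence $kmg\mu\ge1$, and the second term in $\alpha$ gives
$$16\,mg\,e^a\delta\le16\,m_0c_0+32/K_1\le1 .$$
Lemma 4 applies, and $k\le2K_1/\alpha$ completes the proof. ∎

### D. Optimal Rates and Exact Revocation

**Proof of Theorem 3.** For the upper bounds, we use Theorem 1 if $K\rho\le1$. Otherwise, we output the zero model, which has excess risk at most $B$.

For the lower bounds, let $\Lambda=\log(1/\delta)$ and apply Theorem 2 with
$$a=\max\big\{2,\ \min\{\Lambda/4,\ \sqrt{\varepsilon/\mu}\}\big\}.$$
For small $\mu$, we have $\Lambda\ge8$ and hence $a\le\Lambda/4$. Thus
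$$\delta e^a\le\delta^{3/4}\le\mu^{3/2}\le\min\{\mu,c_0\}.$$
Note that $\rho=(\mu/\varepsilon)^{2/3}\min\{\Lambda,\sqrt{\varepsilon/\mu}\}^{1/3}$. The three terms in $\alpha$ are therefore at least $4^{-1/3}\rho$, $1$ and $\min\{1,\rho\}/2$, respectively. ∎

**Proof of Theorem 4.** We keep each feature $j$ independently with probability $p_j=\min\{1,M\mu_j\}$. The learner minimizes $L$ over all models supported on the kept features with $|\theta_j|\le B/p_j$, and breaks ties by minimum norm.

If a request contains no kept feature, the method only deletes weights. Otherwise, it retrains on the kept features that remain. Since $p_j$ depends only on column $j$, the result has the distribution of $\mathcal A(D_{-F})$.

A request contains a kept feature with probability at most $M\mu(F)$. Every retraining removes a kept feature, and the expected number of kept features is at most $M$. This proves the second and third claims.

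For the first claim, fix $\|w\|\le B$. Let $\tilde w_j=w_j/p_j$ if $j$ is kept and $\tilde w_j=0$ otherwise. This model is feasible, it satisfies $\mathbb E\,X\tilde w=Xw$, and
$$\mathbb E\|X\tilde w-Xw\|_n^2=\sum_{j:\,0<p_j<1}w_j^2\,\mu_j\,\frac{1-p_j}{p_j}\le\frac{B^2}M .$$
Hence $\mathbb E\,L(\tilde w;D)-L(w;D)$ is at most $B/\sqrt M$ by Lipschitz continuity, and at most $\beta B^2/(2M)$ for a smooth loss.

For the converse, the output of the method has the distribution of $\mathcal A(D_{-F})$ and equals $\mathcal A(D)_{-F}$ with probability at least $1-M\mu$. Its learner is therefore $(0,M\mu,\mu)$-revocable. Theorem 2 with $a=2$ gives $\alpha=1/(e^2M)$, and the claim follows. ∎
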